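\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\as}{\alpha_{\mathrm{sys}}}
\newcommand{\Rb}{R_{\mathrm b}}
\newcommand{\Rf}{R_{\mathrm f}}
\newcommand{\rb}{r_{\mathrm b}}
\newcommand{\rf}{r_{\mathrm f}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\Ex}{\mathbb E}

\title{A short proof of the risk-security tradeoff in graphical coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator can defend a graphical coordination game by changing the payoff gain that agents perceive during log-linear learning. How much efficiency can an adversary still destroy in the stochastically stable states? Paarporn, Alizadeh, and Marden found the worst case over connected networks with at least three agents for broad attacks, which give every agent one imposter neighbor, and for focused attacks, which fix the actions of a proper subset of the agents. We give a short, self-contained proof of their formulas, both for a single gain and for a random choice among finitely many gains. One exchange inequality for each attack gives the deterministic bounds, and a summation by parts gives the randomized ones. No reduction to special networks is needed. The proof also covers randomization over gains below the true gain, which the original analysis excludes.
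\end{abstract}

\section{Introduction}

Agents in a distributed system base their decisions on what their neighbors do, so an adversary who tampers with local incentives can change the behavior of the whole network. Graphical coordination games are a basic model of this effect. Each agent adopts one of two conventions, $x$ or $y$, and earns a payoff from every neighbor that agrees with it. Agreement on $x$ is worth more, and without interference log-linear learning selects the state in which everyone plays $x$ \cite{Blume,MS}.

Paarporn, Alizadeh, and Marden \cite{PAM} studied an operator who chooses how much better $x$ appears to the agents. Exaggerating its value protects against \emph{broad} attacks, in which each agent acquires an imposter neighbor. It also exposes the system to \emph{focused} attacks, in which some agents are frozen. Their three theorems quantify this tradeoff by giving the worst-case risk of each attack, over connected networks with at least three agents, for a fixed gain and for a gain drawn from a finite set.\footnote{Numbering and comparisons refer to the arXiv version of \cite{PAM}, the only version whose proofs we have examined.}

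The first contribution of this paper is a direct proof of the two deterministic theorems (Section~\ref{sec:det}). The original analysis of broad attacks rebuilds an arbitrary network into a star and then optimizes over stars of all sizes. We observe that the stability inequality for stars already holds for every connected set of agents playing $y$, in every network. Rounding this inequality gives the sharp bound. For focused attacks, it is enough to compare two maximizers of linear functions of two edge counts.

The second contribution is a proof of the randomized theorem from the same inequalities (Section~\ref{sec:rand}). They bound the welfare lost between consecutive gains, and a summation by parts adds up these losses. This replaces the structural lemmas on worst-case graphs and the inequalities for mixtures of mediants in \cite{PAM}. It also removes the assumption that no gain is below the true one.

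The closest earlier work is \cite{PAM} itself, and we know of no other proof of its theorems. From it we take the extremal stars, the test of stability by switching a block of agents, and the idea of examining the agents who switch between consecutive gains. The nesting of stable states in Lemma~\ref{lem:nest} is an instance of Topkis's monotone comparative statics \cite{Topkis}, familiar from parametric minimum cuts \cite{GGT}; Lemmas 5 and 6 of \cite{PAM} state the analogue for focused attacks. Lemma~\ref{lem:focused} is the usual revealed-preference comparison, and Lemma~\ref{lem:abel} is Abel summation. Other work on imposter attacks asks when an adversary can stabilize the inferior convention \cite{BBM}, what a limited budget achieves on ring graphs \cite{PCBAM}, and how to choose the network in anticipation of an attack \cite{CB}. Every step we need is proved below.

\section{Preliminaries}

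\subsection{Graphical coordination games}

Throughout, $G=(\cN,\mathcal E)$ is a connected undirected simple graph on $N\ge3$ agents. A profile $a\in\{x,y\}^N$ assigns an action to each agent, and $\vec x$ is the all-$x$ profile. An edge is an \emph{$x$-edge} if both endpoints play $x$, and a \emph{$y$-edge} if both play $y$. Let $X(a)$ and $Y(a)$ be the numbers of these edges.

Fix the \emph{system gain} $\as>0$ and put $w:=1+\as$. An $x$-edge pays $w$ to each endpoint, a $y$-edge pays $1$, and other edges pay nothing. The \emph{welfare} is
\begin{equation}
W(a):=wX(a)+Y(a).
\end{equation}
This is half the total payoff, a normalization that does not affect ratios. The operator selects a \emph{perceived gain} $\alpha>0$. The utility $U_i^\alpha$ of agent $i$ is its payoff computed with $1+\alpha$ in place of $w$.

\subsection{Log-linear learning}

Consider a game with action sets $\cA_i$ and utilities $U_i$. At each step of log-linear learning, a uniformly random agent $i$ revises its action, choosing $c\in\cA_i$ with probability proportional to $\exp(\beta U_i(c,a_{-i}))$. For $\beta>0$ this Markov chain has a unique stationary distribution $\pi_\beta$. A profile $a$ is \emph{stochastically stable}, or simply \emph{stable}, if $\lim_{\beta\to\infty}\pi_\beta(a)>0$.

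Given an attack and a gain, the \emph{risk} is
\begin{equation}\label{eq:risk}
1-\frac{\min\{W(a):a\text{ is stable}\}}{\max\{W(a):a\in\prod_i\cA_i\}}.
\end{equation}

\section{Models of adversarial influence}

We now recall the two attacks and state the deterministic results of \cite{PAM}.

\subsection{Broad attacks and their worst-case risk}

A broad attack is a partition $S=(S_x,S_y)$ of $\cN$, in which either part may be empty. Each agent in $S_x$ has an imposter neighbor playing $x$, and adds $1+\alpha$ to $U_i^\alpha$ when it plays $x$. Each agent in $S_y$ has an imposter playing $y$, and adds $1$ when it plays $y$. Imposters do not count toward $W$. All profiles are feasible, so the optimal welfare is $W(\vec x)=w|\mathcal E|$.

Write $\Rb(\alpha,S;G)$ for the risk \eqref{eq:risk}, and $\Rb^*(\alpha)$ for its supremum over all $G$ and $S$. The intervals
\[
I_k:=\Big(\frac{k-1}{k},\frac{k}{k+1}\Big],\qquad k=1,2,\dots,
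\]
partition $(0,1)$. Set $\theta(\alpha):=k/(k+1)$ for $\alpha\in I_k$, and $\theta(\alpha):=1$ for $\alpha\in[1,3/2]$.

\begin{theorem}[{\cite[Thm.~1]{PAM}}]\label{thm:broad}
For every $\alpha>0$,
\begin{equation}
\Rb^*(\alpha)=\rb(\alpha):=
\begin{cases}
1-\theta(\alpha)/w,&\alpha\le 3/2,\\
0,&\alpha>3/2.
\end{cases}
\end{equation}
\end{theorem}

\subsection{Focused attacks and their worst-case risk}

A focused attack is a pair $F=(F_x,F_y)$ of disjoint sets whose union is a nonempty proper subset of $\cN$. Agents in $F_x$ must play $x$, and agents in $F_y$ must play $y$. The others may play either action and have utilities $U_i^\alpha$. Let $\cA(F)$ be the set of feasible profiles. Fixed agents do count toward $W$. The optimal welfare on $\cA(F)$ is positive, because a free agent can copy a neighbor.

Write $\Rf(\alpha,F;G)$ for the risk \eqref{eq:risk}, and $\Rf^*(\alpha)$ for its supremum over all $G$ and $F$. We use suprema because, as in \cite{PAM}, the extremal examples only approach this value when $\alpha\neq\as$ is irrational.

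\begin{theorem}[{\cite[Thm.~2]{PAM}}]\label{thm:focused}
For every $\alpha>0$,
\begin{equation}
\Rf^*(\alpha)=\rf(\alpha):=
\begin{cases}
1-(1+\alpha)/w,&\alpha\le\as,\\
1-w/(1+\alpha),&\alpha\ge\as.
\end{cases}
\end{equation}
\end{theorem}

\subsection{The tradeoff between risk and security}

The two formulas show how security against one attack forces risk from the other.

\begin{corollary}[{cf.\ \cite[Cors.~1 and 2]{PAM}}]
Let $\alpha>0$.
\begin{enumerate}
\item If $\Rf^*(\alpha)\le\gamma<1$, then $\Rb^*(\alpha)\ge\Rb^*\big(\frac{w}{1-\gamma}-1\big)$.
\item If $\bar\alpha\ge\as$ and $\Rb^*(\alpha)<\Rb^*(\bar\alpha)$, then $\Rf^*(\alpha)>\Rf^*(\bar\alpha)$.
\item If $\as\le1$ and $\Rb^*(\alpha)\le1-1/w$, then $\Rf^*(\alpha)\ge\Rf^*(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\rb$ is nonincreasing, and $\rf$ is strictly increasing on $[\as,\infty)$. The three hypotheses force $1+\alpha\le w/(1-\gamma)$, $\alpha>\bar\alpha$, and $\alpha\ge1$, respectively.
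\end{proof}

\section{Randomized operator strategies}

\subsection{Worst-case expected risks}

Now let the operator draw the gain from $0<\alpha_1<\dots<\alpha_M$ with probabilities $p_1,\dots,p_M$. The network and the attack may depend on this distribution, but not on the draw. The worst-case expected risks are
\begin{align*}
\Ex^*[\Rb]&:=\sup_{G,S}\sum_{j=1}^Mp_j\Rb(\alpha_j,S;G),\\
\Ex^*[\Rf]&:=\sup_{G,F}\sum_{j=1}^Mp_j\Rf(\alpha_j,F;G).
\end{align*}

\begin{theorem}\label{thm:random}
For all such gains and probabilities,
\begin{align}
\Ex^*[\Rb]&=\max_{1\le\ell\le M}\Big(\sum_{j\le\ell}p_j\Big)\Rb^*(\alpha_\ell),\label{eq:Eb}\\
\Ex^*[\Rf]&=\max_{1\le\ell\le M}P_\ell\,\Rf^*(\alpha_\ell),\label{eq:Ef}
\end{align}
where $P_\ell:=\sum_{j\ge\ell}p_j$ if $\alpha_\ell\ge\as$, and $P_\ell:=\sum_{j\le\ell}p_j$ if $\alpha_\ell<\as$.
\end{theorem}

Under the standing assumption $\alpha_1\ge\as$ of \cite{PAM}, this is exactly Theorem~3 of that paper.

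\subsection{Tradeoffs under randomization}

For fixed gains, \eqref{eq:Eb} and \eqref{eq:Ef} are maxima of $M$ linear functions of $(p_1,\dots,p_M)$. Minimizing either one subject to an upper bound on the other is therefore a linear program. For $\alpha_1\ge\as$ these are the programs of \cite[Cors.~3 and 4]{PAM}.

\section{Proof of Theorems \ref{thm:broad} and \ref{thm:focused}: Deterministic risks}\label{sec:det}

For each attack we prove an inequality that bounds a difference in welfare by a difference in one edge count. We then check on stars that the resulting bound is tight.

\subsection{Potential functions}

A function $\phi$ is a \emph{potential} \cite{Monderer} if any change of action by one agent changes $\phi$ and that agent's utility by the same amount. In that case the stable profiles are exactly the maximizers of $\phi$ \cite{Blume,MS}. Indeed, the weights $e^{\beta\phi(a)}$ satisfy detailed balance for log-linear learning, so $\pi_\beta$ is proportional to them.

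Under a focused attack, $(1+\alpha)X+Y$ is a potential on $\cA(F)$. Under a broad attack, a potential is
\begin{align*}
\phi_\alpha(a):={}&(1+\alpha)\big(X(a)+|\{i\in S_x:a_i=x\}|\big)\\
&+Y(a)+|\{i\in S_y:a_i=y\}|.
\end{align*}

\subsection{Notation for switching a set of agents}

For $D\subseteq\cN$ and a profile $a$, consider the edges that have at least one endpoint in $D$. Let $t(D,a)$ count those that are $x$-edges in $(x_D,a_{-D})$, the profile obtained by setting all of $D$ to $x$. Let $u(D,a)$ count those that are $y$-edges in $(y_D,a_{-D})$. Then
\begin{multline}\label{eq:switch}
\phi_\alpha(x_D,a_{-D})-\phi_\alpha(y_D,a_{-D})\\
=(1+\alpha)\big(t(D,a)+|D\cap S_x|\big)-\big(u(D,a)+|D\cap S_y|\big).
\end{multline}
We write $a\preceq b$ if every agent playing $x$ in $a$ also plays $x$ in $b$. This implies $X(a)\le X(b)$.

\subsection{Worst-case broad risk}

\begin{lemma}\label{lem:broad}
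Under a broad attack, let $a$ be stable at gain $\alpha$ and let $b$ be any profile with $a\preceq b$. Then
\begin{equation}\label{eq:exb}
W(b)-W(a)\le\rb(\alpha)\,\big(wX(b)-wX(a)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be a nonempty connected set of agents playing $y$ in $a$, and abbreviate $t=t(D,a)$ and $u=u(D,a)$. Switching $D$ to $x$ cannot increase $\phi_\alpha$, so \eqref{eq:switch} gives $(1+\alpha)t\le u+|D|$. The $|D|-1$ edges of a spanning tree of $D$ are all counted by $u$. Hence
\begin{equation}\label{eq:key}
(1+\alpha)\,t\le 2u+1.
\end{equation}

\emph{Case $\alpha\le3/2$.} We claim that $u\ge\theta(\alpha)t$. Since $\theta\le1$, we may assume $t\ge u+1$. Then \eqref{eq:key} forces $\alpha<1$, so $\alpha\in I_k$ for some $k$, and $k(1+\alpha)>2k-1$. Thus \eqref{eq:key} gives $(2k-1)t<2ku+k$. Both sides are integers, so
\[
(2k-1)t\le2ku+(k-1)\le2ku+(k-1)(t-u).
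\]
This rearranges to $kt\le(k+1)u$, which is the claim.

Apply the claim to each connected component $D$ of the subgraph induced by the agents on which $a$ and $b$ differ. No edge joins two of these components, so
\begin{align*}
Y(a)-Y(b)&=\sum_Du(D,a)\ge\theta(\alpha)\sum_Dt(D,a)\\
&=\theta(\alpha)\big(X(b)-X(a)\big).
\end{align*}
Therefore $W(b)-W(a)\le(w-\theta(\alpha))(X(b)-X(a))$, which is \eqref{eq:exb}.

\emph{Case $\alpha>3/2$.} It suffices to show $a=\vec x$, since then $b=a$. Otherwise, let $D$ be a component of the subgraph induced by all agents playing $y$. Now $t\ge1$ counts every edge meeting $D$, and $u\le t$ counts the edges inside $D$. By \eqref{eq:key}, $\frac52t<2u+1\le2t+1$, which forces $t=u=1$. Then $D$ is a two-agent component of $G$. This is impossible, as $G$ is connected and $N\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:broad}]
Taking $b=\vec x$ in Lemma~\ref{lem:broad} gives $W(\vec x)-W(a)\le\rb(\alpha)W(\vec x)$ for every stable $a$. Hence $\Rb^*(\alpha)\le\rb(\alpha)$.

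For the lower bound, take a star with $t\ge2$ leaves. Put the center and $u$ leaves in $S_y$, and the other leaves in $S_x$. If the center plays $y$, the potential is largest when each leaf follows its imposter, and equals $2u+1+(1+\alpha)(t-u)$. If the center plays $x$, it is largest when all leaves play $x$, and equals $(1+\alpha)t+(1+\alpha)(t-u)$. The first profile is therefore stable whenever \eqref{eq:key} holds, and then the risk is at least $1-u/(wt)$.

For $(u,t)=(k,k+1)$, condition \eqref{eq:key} reads $\alpha\le k/(k+1)$. For $(u,t)=(2,2)$, it reads $\alpha\le3/2$. Since $\rb$ vanishes beyond $3/2$, we have shown:
\begin{itemize}
\item[(B)] For each $\alpha>0$, there is a pair $(S,G)$ whose risk is at least $\rb(\alpha)$ at every gain in $(0,\alpha]$.
\end{itemize}
In particular $\Rb^*(\alpha)\ge\rb(\alpha)$.
\end{proof}

\subsection{Worst-case focused risk}

\begin{lemma}\label{lem:focused}
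Under a focused attack, let $a$ and $b$ be stable at gains $\alpha<\alpha'$, respectively. Then $\Delta_X:=X(b)-X(a)$ and $\Delta_Y:=Y(a)-Y(b)$ are nonnegative, and
\begin{align}
W(b)-W(a)&\le\rf(\alpha)\,w\Delta_X&&\text{if }\alpha<\as,\label{eq:down}\\
W(a)-W(b)&\le\rf(\alpha')\,\Delta_Y&&\text{if }\alpha'>\as.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Each of $a$ and $b$ maximizes its own potential on $\cA(F)$, so
\[
(1+\alpha)\Delta_X\le\Delta_Y\le(1+\alpha')\Delta_X.
\]
As $\alpha<\alpha'$, this gives $\Delta_X\ge0$ and then $\Delta_Y\ge0$. Substituting the left inequality in $W(b)-W(a)=w\Delta_X-\Delta_Y$ gives \eqref{eq:down}. Substituting the right one gives \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:focused}]
At gain $\as$ the potential is $W$, so the risk is zero and any welfare maximizer $a^*$ is stable. Let $a$ be stable at $\alpha\ne\as$, and compare it with $a^*$ using Lemma~\ref{lem:focused}. The loss $W(a^*)-W(a)$ is at most $\rf(\alpha)wX(a^*)$ if $\alpha<\as$, and at most $\rf(\alpha)Y(a^*)$ if $\alpha>\as$. Both bounds are at most $\rf(\alpha)W(a^*)$, so $\Rf^*(\alpha)\le\rf(\alpha)$.

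For the lower bound, take a star with a free center, $n_x\ge1$ leaves fixed at $x$, and $n_y\ge1$ leaves fixed at $y$. Let $\rho=n_y/n_x$. It is stable for the center to play $x$ when $1+\alpha\ge\rho$, with welfare $wn_x$. It is stable for it to play $y$ when $1+\alpha\le\rho$, with welfare $\rho n_x$. Consequently:
\begin{itemize}
\item[(F)] If $w<\rho\le1+\alpha$, the risk is at least $1-w/\rho$ at every gain in $[\alpha,\infty)$. If $1+\alpha\le\rho<w$, it is at least $1-\rho/w$ at every gain in $(0,\alpha]$.
\end{itemize}
Letting the rational number $\rho$ tend to $1+\alpha$ within the relevant interval gives $\Rf^*(\alpha)\ge\rf(\alpha)$.
\end{proof}

\section{Proof of Theorem \ref{thm:random}: Randomized risks}\label{sec:rand}

We apply Lemmas \ref{lem:broad} and \ref{lem:focused} to stable profiles at consecutive gains. For Lemma~\ref{lem:broad}, these profiles must be ordered.

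\begin{lemma}\label{lem:nest}
Under a broad attack, if $a$ and $b$ are stable at gains $\alpha<\alpha'$, respectively, then $a\preceq b$.
\end{lemma}

\begin{proof}
Let $D=\{i:a_i=x,\ b_i=y\}$, and put $s_x=|D\cap S_x|$ and $s_y=|D\cap S_y|$. Outside $D$, every agent playing $x$ in $a$ plays $x$ in $b$. Hence $t(D,a)\le t(D,b)$ and $u(D,b)\le u(D,a)$. Applying \eqref{eq:switch} to the stable profiles $b$ and $a$ gives
\begin{align*}
(1+\alpha')\big(t(D,b)+s_x\big)&\le u(D,b)+s_y\le u(D,a)+s_y\\
&\le(1+\alpha)\big(t(D,a)+s_x\big)\\
&\le(1+\alpha)\big(t(D,b)+s_x\big).
\end{align*}
Since $\alpha<\alpha'$, every term in this chain is zero. Thus $|D|=s_x+s_y=0$.
\end{proof}

The next lemma adds up the losses along a sequence of profiles.

\begin{lemma}\label{lem:abel}
Let $b^0,\dots,b^n$ be profiles, and let $z$ be a function with $z(b^0)\ge\dots\ge z(b^n)\ge0$. Suppose that $r_\ell,q_\ell\ge0$ and
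\[
W(b^{\ell-1})-W(b^\ell)\le r_\ell\big(z(b^{\ell-1})-z(b^\ell)\big)
\]
for $\ell=1,\dots,n$. Then, with $Q_\ell:=\sum_{j\ge\ell}q_j$,
\[
\sum_{j=1}^nq_j\big(W(b^0)-W(b^j)\big)\le z(b^0)\max_\ell Q_\ell r_\ell.
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_\ell Q_\ell(W(b^{\ell-1})-W(b^\ell))$, which is at most $\sum_\ell Q_\ell r_\ell(z(b^{\ell-1})-z(b^\ell))$. The differences of $z$ are nonnegative and sum to at most $z(b^0)$.
\end{proof}

In the two proofs below, we fix a network and an attack, and let $a^j$ be a stable profile of least welfare at gain $\alpha_j$. When Lemma~\ref{lem:abel} is applied, the profile $a^j$ carries the weight $p_j$.

\begin{proof}[Proof of \eqref{eq:Eb}]
Let $c$ be the right side of \eqref{eq:Eb}. By Lemma~\ref{lem:nest},
\[
\vec x\succeq a^M\succeq\dots\succeq a^1.
\]
By Lemma~\ref{lem:broad}, this sequence satisfies the hypothesis of Lemma~\ref{lem:abel} with $z=wX$ and with rate $\rb(\alpha_\ell)$ on the step into $a^\ell$. The weight from $a^\ell$ onward is $\sum_{j\le\ell}p_j$. Therefore
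\[
\sum_jp_j\big(W(\vec x)-W(a^j)\big)\le c\,wX(\vec x)=c\,W(\vec x),
\]
and $\Ex^*[\Rb]\le c$. Conversely, the pair given by (B) for $\alpha_\ell$ has expected risk at least $(\sum_{j\le\ell}p_j)\rb(\alpha_\ell)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:Ef}]
Let $c$ be the right side of \eqref{eq:Ef}, and let $a^*$ maximize $W$ on $\cA(F)$, so that $a^*$ is stable at $\as$. We apply Lemma~\ref{lem:abel} to two sequences that start at $a^*$. The first continues through the $a^j$ with $\alpha_j<\as$ in decreasing order of gain, and uses $z=wX$ and \eqref{eq:down}. The second continues through those with $\alpha_j>\as$ in increasing order, and uses $z=Y$ and \eqref{eq:up}.

In both sequences $z$ is nonincreasing by Lemma~\ref{lem:focused}, the step into $a^\ell$ has rate $\rf(\alpha_\ell)$, and the weight from $a^\ell$ onward is $P_\ell$. A gain equal to $\as$ causes no loss. Adding the two bounds gives
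\[
\sum_jp_j\big(W(a^*)-W(a^j)\big)\le c\,wX(a^*)+c\,Y(a^*)=c\,W(a^*),
\]
so $\Ex^*[\Rf]\le c$. Conversely, for $\alpha_\ell\ne\as$, the stars in (F) with $\rho\to1+\alpha_\ell$ give $\Ex^*[\Rf]\ge P_\ell\,\rf(\alpha_\ell)$. For $\alpha_\ell=\as$ this bound is trivial, since $\rf(\as)=0$.
\end{proof}

\section{Summary}

We reproved the worst-case risk formulas of \cite{PAM} for broad and focused attacks on connected networks with at least three agents. Under either attack, stability limits the welfare lost for each coordinating edge that is given up. Comparing a stable profile with the optimum gives the deterministic risks. Comparing stable profiles at consecutive gains gives the expected risks for any finite set of positive gains. Stars are needed only to show that the bounds are tight.

\end{document}
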